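# Short proofs for the expressive power of tensor-network factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasser, Sweke, Pancotti, Eisert and Cirac compared six ranks of a non-negative tensor, arising from matrix product states, Born machines and locally purified states. For each ordered pair of ranks, apart from three left as conjectures, they decided whether one is bounded by a function of the other. We give a short, self-contained proof of this classification, including the three conjectured cases. The separations come from four tensors, each defined by a one-line formula. The hardest previously known case, which has relied on quantifier elimination or Bézout's theorem, reduces to counting the local minima of one polynomial. We also recover all the stated growth rates, and raise two of them from linear to exponential.

## 1 Introduction

A probability distribution over many discrete variables can be stored as a chain of small tensors. Non-negativity can be enforced by using non-negative entries, by taking a squared modulus, or by summing squared moduli over local auxiliary indices. The main result of Glasser et al. [1] describes the cost in bond dimension of passing from one such model to another.

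Their proof imports separations between matrix ranks and then unfolds the matrices into tensors over binary variables. Its difficulty sits in three places, and we replace each of them.

- **Positive semidefinite rank.** That this rank is unbounded on matrices of rank three was first derived from quantifier elimination [3], and was transferred to tensors in [2]. Fawzi and Safey El Din [4] replaced quantifier elimination by optimality conditions, genericity and Bézout's theorem. The closest earlier argument is Bhardwaj's [5], which combines a quartic penalty in Gram coordinates with Bézout's theorem, resultants and a limit of support functions. We also use a quartic penalty. For our matrix its zeros are separated by parallel hyperplanes, so counting monomials is enough.
- **Real square roots.** The prime matrices of [6], used in [1], rely on the independence of square roots of primes. Later extensions to circuits [7] also draw on [6]. We use the parity of an order of vanishing instead. One example then gives two separations, both with the largest possible rank.
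- **Complex square roots.** In [1], an analysis of the phases of a $7\times7$ matrix gives a gap of one, and an unbounded gap is conjectured. We show that the Hamming weight has an unbounded gap. We know of no earlier proof of the conjecture.

No unfolding step is needed, since the examples are defined on bits from the start.

One growth rate needs separate treatment. Proposition 4 of [1], attributed there to [2], asserts a linear lower bound on the purification rank. It rests on a $\log t$ lower bound for the positive semidefinite rank of the regular $t$-gon. The bounds proved in [3–5] are at most of order $\sqrt{\log t}$. To obtain every statement at full strength, we prove an exponential bound for a different family. This argument is longer than the others, and the classification does not depend on it.

Section 2 fixes the models and Section 3 states the results. Complete proofs follow in the supplementary material.

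## 2 Tensor-network models and their ranks

Let $T(x_1,\dots,x_n)$ be a non-zero, non-negative tensor. Normalizing it changes none of the ranks below. All matrices in the following definitions have at most $r$ rows and columns. The first is a row vector and the last is a column vector.

1. **Matrix product state (MPS):** $T(x)=A_1(x_1)\cdots A_n(x_n)$.
2. **Born machine (BM):** $T(x)=|A_1(x_1)\cdots A_n(x_n)|^2$.
3. **Locally purified state (LPS):** $T(x)=\sum_{\beta_1,\dots,\beta_n}|A_1^{\beta_1}(x_1)\cdots A_n^{\beta_n}(x_n)|^2$, where each $\beta_i$ ranges over a finite set.

The least possible $r$ is written $\mathrm{TT}_{\mathbb F}$, $\mathrm{Born}_{\mathbb F}$ or $\mathrm{puri}_{\mathbb F}$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$ is the field of the entries. We write $\mathrm{TT}_+$ for an MPS with non-negative entries. We use two observations throughout.

**Cuts.** Cutting the chain in two turns $T$ into a matrix $T(x,y)$. An MPS gives $T(x,y)=a_xb_y$, with row and column vectors of length $r$. An LPS gives $T(x,y)=\sum_{\beta,\beta'}|a_x^\beta b_y^{\beta'}|^2$, that is,

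$$T(x,y)=\operatorname{tr}(A_xB_y),\qquad A_x=\sum_\beta (a_x^\beta)^*a_x^\beta,\quad B_y=\sum_{\beta'}b_y^{\beta'}(b_y^{\beta'})^*. \tag{1}$$

Here $A_x$ and $B_y$ are positive semidefinite (psd) $r\times r$ matrices over $\mathbb F$.

**Affine recursions.** Suppose a real number $s$ is computed by reading the variables from one end of the chain to the other, each variable selecting an affine map to apply to $s$. Affine maps act linearly on $(1,s,\dots,s^k)$. Hence

$$\text{a real polynomial of degree } k \text{ in } s \text{ is a real MPS of bond dimension } k+1. \tag{2}$$

## 3 Expressive power of the representations

The numbering of the propositions follows [1].

**Proposition 1.** *Every non-negative tensor satisfies $\mathrm{TT}_{\mathbb R}=\mathrm{TT}_{\mathbb C}$ and the inequalities marked "$\le x$" in Table 1.*

**Proposition 2.** *For every off-diagonal entry of Table 1 other than "$\le x$", some tensor has row rank strictly larger than column rank.*

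Proposition 2 is equivalent to the table of strict inequalities in [1]. The next proposition is the main theorem.

**Proposition 3.** *All entries of Table 1 hold. An entry "$\le g(x)$" means that the row rank is at most $g$ of the column rank, for every non-negative tensor. "No" means that, on some family of tensors over binary variables, the column rank is constant and the row rank tends to infinity.*

**Table 1.** Relations between the ranks. The starred entries were conjectured in [1].

| | 1. $\mathrm{TT}_{\mathbb R}$ | 2. $\mathrm{TT}_+$ | 3. $\mathrm{Born}_{\mathbb R}$ | 4. $\mathrm{Born}_{\mathbb C}$ | 5. $\mathrm{puri}_{\mathbb R}$ | 6. $\mathrm{puri}_{\mathbb C}$ |
|---|---|---|---|---|---|---|
| 1. $\mathrm{TT}_{\mathbb R}$ | $=$ | $\le x$ | $\le x^2$ | $\le x^2$ | $\le x^2$ | $\le x^2$ |
| 2. $\mathrm{TT}_+$ | No | $=$ | No | No | No | No |
| 3. $\mathrm{Born}_{\mathbb R}$ | No | No | $=$ | No | No | No |
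| 4. $\mathrm{Born}_{\mathbb C}$ | No | No\* | $\le x$ | $=$ | No\* | No\* |
| 5. $\mathrm{puri}_{\mathbb R}$ | No | $\le x$ | $\le x$ | $\le 2x$ | $=$ | $\le 2x$ |
| 6. $\mathrm{puri}_{\mathbb C}$ | No | $\le x$ | $\le x$ | $\le x$ | $\le x$ | $=$ |

The remaining propositions give growth rates for non-negative tensors over $2N$ binary variables.

**Proposition 4.** *Some family has $\mathrm{TT}_{\mathbb R}=3$ and $\mathrm{puri}_{\mathbb C}\ge2^{\Omega(N)}$. The same lower bound therefore holds for ranks 2–5.*

**Proposition 5.** *Some family has $\mathrm{TT}_+=2$ and $\mathrm{Born}_{\mathbb R}\ge2^N$.*

**Proposition 6.** *Some family has $\mathrm{Born}_{\mathbb R}=2$ and $\mathrm{TT}_+\ge N$.*

**Proposition 7.** *Some family has $\mathrm{Born}_{\mathbb C}=2$ and $\mathrm{Born}_{\mathbb R}\ge2^N$.*

The lower bounds stated in [1] are, in order, $\Omega(N)$, $\pi(2^{N+1})$, $N$ and $N$. Here $\pi$ counts primes, so $\pi(2^{N+1})\le2^N$.

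## 4 Conclusion

Every unbounded separation between the six ranks is witnessed by $(x-y)(x-y-1)$, $t+2^{x+y}$, $(x-y)^2$ or the Hamming weight. Our argument for the Hamming weight chooses its cut after seeing the Born machine, and it supplies no growth rate. In particular, it does not address the stronger, matrix version of the conjecture raised in [1].

# Supplementary material

## S1 Proofs of the relations between the ranks

A label $[k,l]$ refers to row $k$ and column $l$ of Table 1.

### S1.1 Upper bounds

These constructions are standard and are essentially those of [1].

**Lemma 1.** *We have $\mathrm{TT}_{\mathbb R}=\mathrm{TT}_{\mathbb C}$, and all upper bounds in Table 1 hold.*

*Proof.* Let $V_k$ be the $\mathbb F$-span of the functions $T(x_1,\dots,x_k,\cdot)$. Fixing the next variable is a linear map $V_k\to V_{k+1}$, and the matrices of these maps form an MPS for $T$. So $\mathrm{TT}_{\mathbb F}$ is the largest matrix rank across a cut. This number is the same over $\mathbb R$ and $\mathbb C$, and by (1) it is at most $\mathrm{puri}_{\mathbb C}^2$.

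Given a non-negative MPS, let $\beta$ range over the positions in the matrix $A_i(x_i)$. Let $A_i^\beta(x_i)$ have the square root of that entry at position $\beta$ and zeros elsewhere. The resulting LPS sums the same path weights as the MPS, so $\mathrm{puri}_{\mathbb R}\le\mathrm{TT}_+$.

Given a complex LPS, replace each entry $a+ib$ by the block $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$. An amplitude $c$ becomes a $2\times2$ matrix with first row $(\operatorname{Re}c,\operatorname{Im}c)$. Keep only that row, and make the column index part of $\beta_n$. This gives $\mathrm{puri}_{\mathbb R}\le2\,\mathrm{puri}_{\mathbb C}$.

The other bounds follow because a BM is an LPS and $\mathbb R_{\ge0}\subset\mathbb R\subset\mathbb C$. ∎

### S1.2 Unbounded separations

In Lemmas 2–4 we put $n=2^N$. The integers $x,y\in\{0,\dots,n-1\}$ have the first $N$ and the last $N$ variables as their binary digits. Thus (2) applies to $s=x-y$.

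The first proof uses a classical device, counting the critical points of a perturbed sum of squares [8, 9].

**Lemma 2** ($[6,1]$)**.** *The non-negative tensor $T=(x-y)(x-y-1)$ has $\mathrm{TT}_{\mathbb R}\le3$, and $r=\mathrm{puri}_{\mathbb C}$ satisfies $5^{r^2+1}\ge2^N$.*

*Proof.* The first claim is (2). For the second, take $A_x,B_y$ from (1). View a real number $s$ and a Hermitian $r\times r$ matrix $Z$ together as a point $z\in\mathbb R^D$, where $D=r^2+1$. Consider the polynomial

$$f(z)=\sum_{y=0}^{n-1}\Big(\operatorname{tr}(Z^2B_y)-(s-y)(s-y-1)\Big)^2$$

of degree four. It vanishes at the $n$ points $(x,A_x^{1/2})$. On each hyperplane $s=y+\frac12$ it is at least $\frac1{16}$, because $\operatorname{tr}(Z^2B_y)\ge0$.

Choose $\varepsilon>0$ so small that $g=f+\varepsilon\sum_i z_i^6$ is below $\frac1{16}$ at the $n$ points. Since $g\to\infty$ at infinity, it attains a minimum on each of the $n$ regions cut out by $s=\frac12,\frac32,\dots,n-\frac32$. Each region contains one of the points, so each minimum is interior. This gives $n$ distinct critical points of $g$, at which

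$$z_i^5=-\frac{\partial_if(z)}{6\varepsilon},\qquad i=1,\dots,D.$$

The right-hand sides have degree at most three. Every function on these $n$ points is a polynomial. Substituting the relations lowers degrees, so every such function is a linear combination of the $5^D$ monomials with all exponents below five. Hence $n\le5^D$. ∎

The induction in the next proof is modeled on the one for prime matrices in [6].

**Lemma 3** ($[3,2]$, $[3,4]$)**.** *For $t>0$, the tensor $T=t+2^{x+y}$ has $\mathrm{TT}_+\le2$ and $\mathrm{Born}_{\mathbb C}\le2$. For all but countably many $t$, it has $\mathrm{Born}_{\mathbb R}\ge2^N$.*

*Proof.* Both $T$ and the amplitude $\sqrt t+i\,2^{(x+y)/2}$ are sums of two product tensors. This gives the upper bounds.

Fix signs $\sigma_{xy}=\pm1$ and put

$$D_k(t)=\det\Big(\sigma_{xy}\sqrt{t+2^{x+y}}\Big)_{k\le x,y<n},\qquad D_n=1.$$

The function $D_k$ is analytic for $t>-4^k$. Expanding along the first row gives

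$$D_k=\sigma_{kk}\sqrt{t+4^k}\;D_{k+1}+E,$$

where $D_{k+1}$ and $E$ are analytic on the larger interval $t>-2\cdot4^k$. If $D_k\equiv0$, then $(t+4^k)D_{k+1}^2=E^2$ on that interval. Unless $D_{k+1}\equiv0$, the left side vanishes to odd order at $t=-4^k$, which a square cannot do. By downward induction, $D_0\not\equiv0$.

Choose $t>0$ outside the zeros of $D_0$ for each of the finitely many sign patterns. Then every real amplitude for $T$ has rank $n$ across the central cut. ∎

The next example is the one used in [1]. Its proof is the usual count of supports (compare [6, 10]).

**Lemma 4** ($[2,3]$)**.** *The tensor $T=(x-y)^2$ has $\mathrm{Born}_{\mathbb R}\le2$ and $\mathrm{TT}_+\ge N$.*

*Proof.* The first claim is (2) applied to $x-y$. Suppose $T(x,y)=a_xb_y$ with non-negative vectors of length $r$. The support of $a_x$ determines the zero set of row $x$, which is $\{x\}$. So the $2^N$ supports are distinct, and $2^N\le2^r$. ∎

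For the last separation we use Ramsey's theorem: given $k,c,m$, every $c$-coloring of the $k$-subsets of a sufficiently large set is constant on the $k$-subsets of some $m$-element set. Extracting a symmetric limit in this way is familiar from the theory of spreading models [11].

**Lemma 5** ($[4,2]$)**.** *The tensor $T=x_1+\dots+x_n$ on $\{0,1\}^n$ has $\mathrm{TT}_+\le2$, and $\mathrm{Born}_{\mathbb C}\to\infty$ as $n\to\infty$.*

*Proof.* $T$ is the upper right entry of $\prod_i\left(\begin{smallmatrix}1&x_i\\0&1\end{smallmatrix}\right)$, which proves the first claim.

Suppose $\mathrm{Born}_{\mathbb C}\le r$ for infinitely many $n$. View the amplitude $\psi$ as a function of the set $S$ of sites equal to one, so that $|\psi(S)|^2=|S|$. Fix $K$. For each $k\le2K$, divide the circle $|z|^2=k$ into finitely many arcs of length at most $1/K$. Color each $k$-set $S$ by the arc containing $\psi(S)$.

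For large $n$, apply Ramsey's theorem for $k=1,\dots,2K$ in turn. We obtain $2K$ sites and numbers $g_K(k)$ with $|g_K(k)|^2=k$, such that $|\psi(S)-g_K(|S|)|\le1/K$ for every subset $S$ of these sites. Cut the chain after the $K$-th of them. Selecting $i$ sites on the left and $j$ on the right shows that $(g_K(i+j))_{0\le i,j\le K}$ is entrywise within $1/K$ of a matrix of rank at most $r$.

Along a subsequence, $g_K$ converges pointwise to a sequence $g$ with $|g(k)|^2=k$. All minors of order $r+1$ of $(g(i+j))_{i,j\ge0}$ vanish, so $g$ satisfies a linear recurrence. Thus, for large $k$,

$$g(k)=\sum_{l=0}^m k^le_l(k),$$

where each $e_l$ is a linear combination of exponentials $\lambda^k$ with $\lambda\ne0$, and $e_m\not\equiv0$. Expansions of this form are unique. The highest power of $k$ in the expansion of $|g(k)|^2$ is $k^{2m}$, with coefficient $|e_m|^2\not\equiv0$. Since $|g(k)|^2=k$, this forces $2m=1$, a contradiction. ∎

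### S1.3 Completing the table

*Proof of Propositions 1, 3 and 5–7.* Lemma 1 gives Proposition 1 and all upper bounds. An unbounded separation persists when the row rank is replaced by a larger rank, or the column rank by a smaller one. Therefore:

- Lemma 2 gives every "No" in column 1.
- Lemma 4 gives the rest of row 2.
- Lemma 3 gives the rest of row 3.
- Lemma 5 gives the three starred entries.

In each case the column rank is bounded, and hence constant along a subfamily.

Lemma 3 also gives Propositions 5 and 7, and Lemma 4 gives Proposition 6. The ranks bounded by two equal two, since these tensors are not products. ∎

*Proof of Proposition 2.* The "No" entries are settled. For $N\ge2$, the tensor $(x-y)^2$ has rank three across the central cut, while its ranks 3–6 are at most two. This settles the entries "$\le x^2$".

For the entries "$\le2x$", take the matrix $|z-w|^2$ with $z,w\in\{0,1,-1,i\}$. It has $\mathrm{puri}_{\mathbb C}\le\mathrm{Born}_{\mathbb C}\le2$. It is the Gram matrix of the four independent vectors $(1,|z|^2,\operatorname{Re}z,\operatorname{Im}z)$ under a non-degenerate bilinear form, so it has rank four. Real symmetric $2\times2$ matrices span only three dimensions, so (1) forces $\mathrm{puri}_{\mathbb R}\ge3$. ∎

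## S2 Growth of the purification rank

Only the rate in Proposition 4 remains. We use the polynomial

$$F_\rho(t)=\rho^4(t_1^2+t_2^2+t_3^2)+t_1^2t_2^2t_3^2-4\rho^3t_1t_2t_3,$$

which is non-negative by the AM–GM inequality. Up to scaling and inverting the variables, it is the Choi–Lam polynomial [12].

Playing local smoothness against a polynomial that is not a sum of squares is an idea of Scheiderer [13]. Here we obtain smoothness, with bounds, by averaging over the level sets of

$$u(a,b)=\sum_{k=1}^8(-1)^ka_kb_k,\qquad a,b\in[1,2]^8.$$

The proof also uses a rescaling in the spirit of [14] and the classical estimate for square roots of psd matrix functions [15]. We prove both where they are needed.

**Lemma 6.** *There is $c>0$ such that the following holds for all sufficiently small $\rho>0$. Let $A_i,B_i$ $(i=1,2,3)$ be step functions on $[1,2]^8$ whose values are psd matrices of order at most $R$. Let $C$ be psd, and suppose that for all arguments*

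$$\Big|\operatorname{tr}\Big(C\bigotimes_{i=1}^3A_i(a_i)\otimes B_i(b_i)\Big)-F_\rho\big(u(a_1,b_1),u(a_2,b_2),u(a_3,b_3)\big)\Big|\le\rho^{16}. \tag{3}$$

*Then $R\ge\rho^{-c}$.*

*Proof.* Constants in $O(\cdot)$ are absolute, and $\lesssim$ hides a factor bounded by a fixed polynomial in $R$.

*Rescaling.* Restrict each of the six functions to the sum of the ranges of its values. Choose a matrix of largest determinant in the convex hull of these values, and turn it into $I$ by a congruence. Adjust $C$ so that (3) is preserved. For each value $A$, the derivative of $\det((1-t)I+tA)$ at $t=0$ is non-positive, so $\operatorname{tr}A\le R$. Thus all values have norm at most $R$, and $I$ is a convex combination of the values of each function.

*Smoothing.* Push the matrix-valued measure $A_i(a)\otimes B_i(b)\,da\,db$ forward under $u$. Each entry of its Fourier transform has the form

$$\iint e^{-\mathrm i\theta u(a,b)}\alpha(a)\beta(b)\,da\,db=\int\alpha(a)\,\hat\beta(\theta Da)\,da,\qquad D=\operatorname{diag}((-1)^k),$$

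where $\alpha,\beta$ are supported on $[1,2]^8$ and bounded by $R$. By Cauchy–Schwarz and Plancherel, its modulus is at most $R^2\min\{1,(2\pi/|\theta|)^4\}$. Fourier inversion gives a psd density $M_i$ of class $C^2$ on $\mathbb R$, with $\|M_i\|,\|M_i'\|,\|M_i''\|\lesssim1$.

In the same way, $u$ itself has a continuous density $f$. Its Fourier transform is $|\chi|^8$, where $\chi$ is the characteristic function of a single product $a_kb_k$. So $f$ is even and $f(0)>0$. Pushing (3) forward gives

$$h(t):=\operatorname{tr}\Big(C\bigotimes_iM_i(t_i)\Big)=f(t_1)f(t_2)f(t_3)\big(F_\rho(t)+O(\rho^{16})\big), \tag{4}$$

first almost everywhere and then everywhere by continuity.

Put $P_i=M_i(0)$ and $S_i=M_i'(0)$. We estimate

$$\Delta=\partial_1\partial_2\partial_3h(0)=\operatorname{tr}\big(C\,(S_1\otimes S_2\otimes S_3)\big)$$

in two ways.

*Upper bound.* For $J\subseteq\{1,2,3\}$, let $\tau_J$ be the trace of $C$ against the tensor product with factor $I$ for $i\in J$ and $P_i$ for $i\notin J$. In (3), take the convex combinations that give $I$ for $i\in J$, and the densities at zero for $i\notin J$. Since $|u|\le12$,

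$$\tau_J\le f(0)^{3-|J|}\Big(\rho^{16}+\max\{F_\rho(t):t\in[-12,12]^3,\ t_i=0\text{ for }i\notin J\}\Big).$$

So $\tau_\emptyset=O(\rho^{16})$, $\tau_{\{1,2,3\}}=\operatorname{tr}C=O(1)$, and $\tau_J=O(\rho^4)$ otherwise. In every case $\tau_J\tau_{J^c}=O(\rho^8)$.

Taylor's theorem gives $P_i+tS_i+Kt^2I\succeq M_i(t)\succeq0$ for all real $t$, with $0<K\lesssim1$. Work in an eigenbasis of $P_i$, with eigenvalues $p_j$. Compressing to the coordinates $j,k$ and using both signs of $t$ gives

$$|t|\,|(S_i)_{jk}|\le\max(p_j,p_k)+Kt^2.$$

Optimizing over $t$ gives $|(S_i)_{jk}|\le2\sqrt K(\sqrt{p_j}+\sqrt{p_k})$. Define $(X_i)_{jk}=(S_i)_{jk}/(\sqrt{p_j}+\sqrt{p_k})$, with $0/0=0$. Then $X_i$ is Hermitian, $\|X_i\|\lesssim1$, and

$$S_i=X_iP_i^{1/2}+P_i^{1/2}X_i.$$

Let $Y_J$ be the tensor product with factor $X_i$ for $i\in J$ and $P_i^{1/2}$ otherwise. Then $S_1\otimes S_2\otimes S_3=\sum_JY_JY_{J^c}$ and $\operatorname{tr}(CY_J^2)\lesssim\tau_J$. By Cauchy–Schwarz,

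$$|\Delta|\lesssim\sum_J\sqrt{\tau_J\tau_{J^c}}=O(\rho^4).$$

*Lower bound.* Put $\gamma=\rho^4$. By (4), the mean of $\partial_1\partial_2\partial_3h$ over $[-\gamma,\gamma]^3$ is

$$\frac1{(2\gamma)^3}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,h(\gamma\sigma)=f(\gamma)^3\big(-4\rho^3+O(\rho^4)\big).$$

This mean differs from $\Delta$ by $\lesssim\gamma$, because $\operatorname{tr}C=O(1)$ and $\|M_i'\|,\|M_i''\|\lesssim1$. For small $\rho$ we have $f(\gamma)\ge f(0)/2$. The two estimates then give $\rho^3\lesssim\rho^4$, which is the claim. ∎

It remains to realize $F_\rho$ approximately inside a non-negative tensor of TT-rank three. The next lemma is in the spirit of approximate computation by branching programs of width two [16]. A *positive product* is a function $\prod_i\phi_i(x_i)$ with every $\phi_i>0$.

**Lemma 7.** *Let $G=\sum_{l=1}^{L-1}c_lm_l$ be non-negative on $\{0,1\}^n$, where the $c_l$ are real and the $m_l$ are positive products. For each $\delta>0$ there is a non-negative tensor $T$ on $Ln$ bits with $\mathrm{TT}_{\mathbb R}\le3$ and $|T(x,\dots,x)-G(x)|<\delta$ for all $x$.*

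*Proof.* Identify the $L$ blocks $x^1,\dots,x^L$ with integers in $[0,2^n)$. Put $w_k=2^{nk}$ for $k<L$, and $w_L=-\sum_{k<L}w_k$. By uniqueness of base-$2^n$ expansions, $\sum_kw_kx^k=0$ exactly on the diagonal $x^1=\dots=x^L$. With $m_0=m_L=1$, define

$$q_k=e^{\eta w_kx^k}\frac{m_k(x^k)}{m_{k-1}(x^k)},\qquad s=\frac\delta2+\sum_{l<L}c_l\,q_1\cdots q_l+W(q_1\cdots q_L-1),\qquad T=s+\kappa s^2.$$

Each $q_k$ is a positive product of the bits of block $k$. Horner's rule therefore computes $s$ by an affine recursion from right to left, and $\mathrm{TT}_{\mathbb R}\le3$ by (2).

On the diagonal, $q_1\cdots q_L=1$, so $s$ does not depend on $W$, and $s\to G+\delta/2$ as $\eta\to0$. At each other input, $q_1\cdots q_L=1$ for at most one $\eta$. Choose $\eta,\kappa>0$, avoiding these finitely many values of $\eta$, so small that $G<T<G+\delta$ on the diagonal. Then choose $W$ so large that $|s|\ge1/\kappa$ off the diagonal. Now $T\ge0$ everywhere. ∎

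*Proof of Proposition 4.* Let each of the 48 coordinates of $a_1,b_1,\dots,a_3,b_3$ take the values $2^{\nu/2^m}$, where $\nu$ is an integer given by $m$ consecutive bits. Every monomial in the coordinates is then a positive product of the bits. Apply Lemma 7 to

$$G=F_\rho\big(u(a_1,b_1),u(a_2,b_2),u(a_3,b_3)\big),\qquad\rho=2^{-m/17},\qquad\delta=2^{-m}.$$

The number $L$ is an absolute constant, and $T$ has $48Lm$ binary variables.

Take an LPS for $T$ of bond dimension $r$. Split the chain into $6L$ intervals, one for each copy of each of the six vectors. For an interval, let $v_\beta$ list the entries of the matrix product along it. The matrix $\sum_\beta v_\beta v_\beta^*$ is psd, has order at most $r^2$, and depends only on the bits of that interval. The amplitude is a fixed linear functional of the tensor product of the vectors $v_\beta$. So $T$ is the trace of a fixed psd matrix $C$ against the tensor product of these $6L$ psd matrices.

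Restrict to the diagonal, and group the $L$ factors belonging to each vector. This gives six psd-valued functions of order at most $r^{2L}$. Extend them to $[1,2]^8$ by rounding down to the grid. The polynomial $G$ is Lipschitz on $[1,2]^{48}$, uniformly in $\rho\le1$, so the total error is $O(2^{-m})$. For large $m$ this is below $\rho^{16}$. Thus (3) holds, and Lemma 6 gives $r^{2L}\ge2^{cm/17}$.

Finally, for large $N$, take the largest $m$ with $48Lm+4\le2N$. Append the tensor $(x-y)^2$ on four new bits, and the constant $1$ on the remaining bits. The result has $\mathrm{TT}_{\mathbb R}=3$ exactly. Fixing the new bits so that $x-y=1$ recovers $T$, so its $\mathrm{puri}_{\mathbb C}$ is at least $2^{\Omega(N)}$. ∎
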